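# Square-Root Regret from Logarithmically Many Aggregated Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit that pays for each observed reward incurs a total cost of order $T^{2/3}$. We show that this barrier disappears when a rating may report the average reward over recent sessions. For $d$-dimensional linear rewards and any sequence of candidate sets fixed in advance, $O(d\log T)$ scalar ratings suffice for regret $O(d\sqrt T\log T)$. Both bounds are optimal up to one logarithmic factor, and the regret bound would remain so if every reward were observed. More generally, with $Q$ ratings and rating error $\sigma$, the minimax regret is $\tilde\Theta(\min\{T,\ d\sqrt T+\sigma dT/\sqrt Q\})$ once $Q\gtrsim d\log T$. For $M$ candidates per session, a polynomial-time scheme attains regret $\tilde O(Md\sqrt T)$ from $\tilde O(d)$ ratings. Against an adaptive adversary, aggregation gives no gain in the worst case.

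## I. Introduction

Bai, Chen, Ren and Xu [1] use a contextual bandit to choose which neural network a device runs in each session. The reward is the user's Quality of Experience (QoE), which is seen only if the user is asked for it. Their feedback solicitation scheme requests $T^{2/3}$ ratings in $T$ sessions and has a stated regret of $O(T^{2/3})$. They also consider *aggregated QoE*, in which one rating is the average over several selections. For that case they give a training procedure but no regret bound.

### A. Motivations

The question behind [1] is how rarely a user can be asked without slowing down learning. If each rating concerns one session, then $Q$ ratings force regret of order $dT/\sqrt Q$, so every polynomial saving in questions costs regret.

Aggregation is treated in [1] as an obstacle. However, an average over many sessions has less noise than a single session. We show that this removes the trade-off, even when the contexts follow no distribution.

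### B. Challenges and Contributions

The **first** challenge is cancellation. A rating measures only the sum of the selected feature vectors. Each selection can be highly uncertain while the sum is zero, so acting optimistically in each session need not yield information.

The **second** challenge is commitment. To build an informative sum, the learner must test one hypothesis for a long time, before seeing the contexts that decide whether it was worth testing.

The **third** challenge is to do this without searching over exponentially many hypotheses.

Our contributions are as follows.

1) We give a scheme with regret $O(d\sqrt T\log T)$ from $O(d\log T)$ ratings, for arbitrary candidate sets (Theorem 1).

2) For $M$ candidates, we give a scheme with regret $\tilde O(Md\sqrt T)$ from $\tilde O(d)$ ratings, using $\tilde O(Md+d^2)$ operations per session (Theorem 2). Hence polylogarithmically many ratings suffice when the QoE is an analytic neural network of fixed size (Corollary 1).

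3) We prove matching lower bounds (Theorem 3). They also show what the improvement requires: ratings must be accurate, and contexts must not react to the learner.

Section II reviews earlier work. Section III gives the model and the predictor, Section IV the schemes, and Section V the lower bounds. Proofs are in the appendices.

## II. Related Works

**Costly Feedback.** The $T^{2/3}$ rate is standard for paid observations [2], [3]. For linear contextual bandits with $Q$ individual ratings, Efroni et al. [4] obtain regret $\tilde O(dT/\sqrt Q)$, even with adaptive contexts. Wei et al. [5] obtain the same dependence on $T$ and $Q$ for model routing. They also observe that rating only the current session on a fixed schedule can incur linear regret.

**Limited Adaptivity and Communication.** Optimal regret is possible with $\tilde O(d)$ policy updates [6], [7], but these algorithms use the individual rewards. For a *fixed* candidate set, phased elimination [8, Ch. 22] needs only $\tilde O(d)$ reward sums, because it can repeat one action. Lau et al. [9] reduce the feedback in that setting to one bit per batch. In our setting no candidate need ever recur.

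**Aggregated Feedback.** Trajectory and segment feedback are studied in [10]–[12]. The works [11], [12] find that summing rewards over segments barely changes the regret, and [12] obtains $\tilde O(d\sqrt T)$ for known transitions. These results use at least one observation per episode and the same transition law in every episode. To our knowledge, optimal regret from $\tilde O(d)$ scalar observations was not known for arbitrary context sequences.

**Techniques.** The selection rule in Algorithm 1 is a variant of the "pick a winner" idea of Awerbuch et al. [13]. Favouring parameters that promise high reward resembles Feel-Good Thompson Sampling [14]. Holding a Gaussian perturbation fixed over a trajectory appears in [10], and our analysis of it uses the arcsine identity of hyperplane rounding [15]. The adaptive lower bound builds on the orthogonal adversary of online vector balancing [16].

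## III. Learning from Aggregated QoE

### A. System Overview

There are $T\ge3$ sessions, and $L=\log(1+T)$. In session $t$ the learner sees a nonempty compact set $\mathcal A_t$ in the unit ball of $\mathbb R^d$ and selects $x_t\in\mathcal A_t$. Unless stated otherwise, the sets are *oblivious*: they are arbitrary and unknown, but fixed before play.

The QoE $r_t=f(x_t)+\xi_t$ is **not observed**. The noise $\xi_t$ is drawn afresh from a centred 1-sub-Gaussian law, which may depend on $t$ and $x_t$. For some unknown $\theta$ with $\|\theta\|\le1$, every candidate satisfies
$$|f(x)-\langle\theta,x\rangle|\le T^{-1/2}.$$

After any session, the learner may request a rating of the last $k$ sessions, provided none of them has been rated. It chooses $k$ and receives
$$\frac1k\sum_{s=t-k+1}^{t}r_s+\sigma\zeta .$$
Here $\zeta$ is fresh centred 1-sub-Gaussian noise and $\sigma\ge0$ is known. Taking $k=1$ gives an individual rating. Taking $\sigma=0$ gives the feedback averaging rule of [1], except that our learner chooses the window.

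At most $Q\le T$ ratings may be requested. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\sup_{x\in\mathcal A_t}f(x)-f(x_t)\Big).$$
Replacing $f$ by $\langle\theta,\cdot\rangle$ in this formula changes it by at most $2\sqrt T$, so our upper bounds work with the linear version. Constants are absolute unless stated otherwise.

### B. Learning the QoE Predictor

**Measurements.** Put $m=\lceil2T/Q\rceil$ and $\nu^2=1+\sigma^2m$. Then
$$\nu\sqrt T\le\sqrt T+2\sigma T/\sqrt Q.\tag{1}$$
To *measure* an interval $I$ of sessions, rate it in consecutive pieces of length $m$, the last possibly shorter. Multiply each rating by the length of its piece and add the results. The total $Y$ equals $\sum_{t\in I}f(x_t)$ plus noise with variance proxy $\nu^2|I|$. Measuring $K\le Q/2$ disjoint intervals takes at most $K+T/m\le Q$ ratings.

**Phases.** Both schemes run at most $K$ phases, where $K\le Q/2$ is specified later. Put
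$$n=\lceil4T/K\rceil,\qquad v=\nu^2n,\qquad\beta=5\sqrt{dL},$$
so that $Kv\le5\nu^2T$. A phase ends when a scheme-specific *trigger* fires, after $n$ sessions, or at time $T$. If the phases run out, the learner plays arbitrarily and asks nothing more.

Each phase measures one interval $I$, possibly empty, and gives it a positive weight $v_I\ge\nu^2|I|$. Start from $V=\mathrm{Id}$ and $h=\hat\theta=0$. At the end of a phase, with $S=\sum_{t\in I}x_t$, update
$$V\leftarrow V+SS^\top/v_I,\qquad h\leftarrow h+SY/v_I,\qquad\hat\theta\leftarrow V^{-1}h.$$
Ratings are not used before the end of their phase. Within a phase, $V$ and $\hat\theta$ denote the values at its start.

Write $x_t^\vartheta$ for the maximizer of $\langle\vartheta,x\rangle$ over $\mathcal A_t$, with a fixed tie-breaking rule. The greedy candidate is $\hat x_t=x_t^{\hat\theta}$.

**Lemma 1 (Accuracy of the predictor).**

(a) Always $\mathrm{Id}\preceq V\preceq(1+T)\mathrm{Id}$, and hence $\log\det V\le dL$.

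(b) With probability at least $1-1/T$, every phase has $\|\theta-\hat\theta\|_V\le\beta-1$.

(c) $\displaystyle\mathbb E\sum_{\text{phases}}\frac{\langle\theta-\hat\theta,S\rangle^2}{v_I+\|S\|_{V^{-1}}^2}\le8dL.$

**Lemma 2 (Number of phases).** Let $\alpha,p\in(0,1]$. Suppose that, for the fixed candidate sequence, the history before a phase determines whether it will be triggered. Suppose also that, given this history, a triggered phase increases $\log\det V$ by at least $\alpha$ with probability at least $p$. If $K=\lceil6dL/(\alpha p)\rceil$, then the phases run out with probability at most $1/T$.

*Proofs.* See Appendix A.

## IV. Feedback Solicitation

### A. Arbitrary Candidate Sets

If the true parameter were $\vartheta$, the greedy candidate would lose
$$D_t(\vartheta)=\langle\vartheta,x_t^\vartheta-\hat x_t\rangle\in[0,2].$$
The learner can compute this without feedback. Algorithm 1 increases the weight of hypotheses that claim large losses. In each phase it tests at most one of them, the *challenger*.

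---
**Algorithm 1: Challenger solicitation**

Let $\Theta$ be a $(1/T)$-net of the unit ball, contained in the ball, with $|\Theta|\le(1+2T)^d$. Give each $\vartheta\in\Theta$ weight 1, and set $\eta=1/(3\beta\sqrt v)$. In each phase:

1. Set to zero the weight of every $\vartheta$ with $\|\vartheta-\hat\theta\|_V>\beta$. Let $Z$ be the remaining total weight. If $Z=0$, play arbitrarily from now on.
2. Lay the weights end to end on $(0,Z]$, labelling each segment by its hypothesis. Draw $U$ uniformly from $(0,8Z]$, and toss a fair coin.
3. After each session $t$, multiply each weight by $1+\eta D_t(\vartheta)$. Append the increments to the line as new labelled segments, in a fixed order.
4. As soon as $U$ is covered, its label $\vartheta$ becomes the challenger, and $I$ opens with the next session.
5. Throughout $I$, play $x_t^\vartheta$ if the coin shows heads and $\hat x_t$ if it shows tails. Outside $I$, play $\hat x_t$.
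6. Close $I$ when $\|\sum_{t\in I}(x_t^\vartheta-\hat x_t)\|_{V^{-1}}\ge2\sqrt v$, or when the phase ends. Use $v_I=v$.
7. The trigger fires when the total weight reaches $4Z$.
---

**Theorem 1 (Optimal regret from few ratings).** There is a constant $c_1$ such that, if $c_1dL\le Q\le T$, Algorithm 1 with a suitable $K=O(dL)$ requests at most $Q$ ratings and satisfies
$$R_T=O\Big(dL\big(\sqrt T+\sigma T/\sqrt Q\big)\Big).$$
In particular, for $\sigma=0$ it has regret $O(d\sqrt T\log T)$ with $O(d\log T)$ ratings.

*Proof.* See Appendix B.

Growth of the total weight plays two roles. It bounds the regret of the greedy rule, because a hypothesis close to $\theta$ is never removed. It also gives each triggered phase a constant chance of doubling $\det V$, which can happen only $O(dL)$ times.

### B. A Polynomial-Time Scheme

Now let $\mathcal A_t=\{x_{t,1},\dots,x_{t,M}\}$. In each session, draw $a_t$ uniformly and independently from $\{1,\dots,M\}$, and put
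$$z_t=V^{-1/2}(x_{t,a_t}-\hat x_t),\qquad\Delta_t=\langle\hat\theta,\hat x_t-x_{t,a_t}\rangle\ge0.$$
The *scales* are $\kappa=1,2,4,\dots,2^{\lceil\log_2\beta\rceil}$. There are $J=O(L)$ of them when $d\le T$. Let $\tau_\kappa=\sqrt v/\kappa$. Session $t$ is *$\kappa$-close* if $z_t\ne0$ and $\Delta_t\le\kappa\|z_t\|$.

For a scale $\kappa$ and an interval $I$ within a phase, let $I'$ be the set of its $\kappa$-close sessions. Define
$$C_I=\sum_{t\in I'}\frac{z_tz_t^\top}{\|z_t\|},\qquad b_I=\sum_{t\in I}V^{-1/2}\hat x_t+\frac12\sum_{t\in I'}z_t,\qquad s_I=\|b_I\|+\|C_I\|_F .$$

---
**Algorithm 2: Multiscale solicitation**

In each phase:

1. Separately for every scale $\kappa$, cut the arriving sessions into consecutive *chunks*. A chunk $I$ is complete as soon as $s_I\ge\tau_\kappa$.
2. At the start of the phase, draw a uniform scale $\kappa$, a uniform $i\in\{1,\dots,\kappa^2\}$, and $g\sim N(0,\mathrm{Id})$.
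3. Measure the $i$-th chunk $I$ of scale $\kappa$, which may be incomplete or empty. Use $v_I=\nu^2|I|+\tau_\kappa^2$.
4. Play $x_{t,a_t}$ if $t\in I'$ and $\langle g,z_t\rangle>0$. Otherwise play $\hat x_t$.
5. The trigger fires when any scale $\kappa'$ has $\kappa'^2$ complete chunks.
---

Thus candidates that look worse are tested at larger scales, on a smaller share of the phase.

**Theorem 2 (Efficient solicitation).** There is a constant $c_2$ such that, if $c_2dL^2\le Q\le T$, Algorithm 2 with a suitable $K=O(dL^2)$ requests at most $Q$ ratings and satisfies
$$R_T=O\Big(MdL^{5/2}\big(\sqrt T+\sigma T/\sqrt Q\big)\Big).$$
It uses $O(Md+d^2L)$ arithmetic operations per session and one $d\times d$ matrix factorization per phase.

*Proof.* See Appendix C.

**Corollary 1 (Neural QoE patterns).** Let $\sigma=0$, and let each of $M$ candidates have a context in $[-1,1]^\ell$. Suppose the mean QoE is a feedforward network of this context, with fixed architecture, a fixed real-analytic activation and a fixed bound on the weights. Then regret $\sqrt T\,\mathrm{polylog}\,T$ is attainable with $\mathrm{polylog}\,T$ ratings and $\mathrm{polylog}\,T$ operations per session. The constants depend on $M$ and the network class, and the exponents depend on $\ell$.

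*Proof.* The network is jointly analytic in its weights and its input. By compactness, all networks in the class extend holomorphically, with a common bound, to a common product of Bernstein ellipses. Their tensor Chebyshev coefficients therefore decay geometrically, uniformly over the class.

Keeping degrees $O(L)$ in each coordinate gives $d=O(L^\ell)$ features and error at most $T^{-1/2}$. Divide the features by $\sqrt d$ and the ratings by a sufficiently large multiple of $\sqrt d$. The assumptions of Section III then hold, and Theorem 2 applies. Undoing the scaling costs a factor $O(\sqrt d)$. ∎

## V. Limits of Aggregated QoE

**Theorem 3 (Lower bounds).** Let $f=\langle\theta,\cdot\rangle$, and let $\xi_t$ and $\zeta$ be standard Gaussian. In each case below, every learner with budget $Q\ge1$ has the stated regret on some instance with $\|\theta\|\le1$.

(a) In general, $R_T=\Omega(\min\{T,\ d\sqrt T+\sigma dT/\sqrt Q\})$.

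(b) If $Q\le d/4$, then $R_T=\Omega(T)$.

(c) If only individual ratings are allowed, then $R_T=\Omega(\min\{T,dT/\sqrt Q\})$.

(d) If $\mathcal A_t$ may depend on $x_1,\dots,x_{t-1}$ and $d\ge4\lceil\log_2T\rceil$, then $R_T=\Omega(\min\{T,dT/\sqrt Q\})$, even with aggregated ratings and $\sigma=0$.

(e) If $T\ge d^3$ and $Q\le T/d$, then $R_T=\Omega(d\sqrt T)$, even with two candidates per session and $\sigma=0$.

*Proof.* See Appendix D.

Parts (a) and (b) show that both quantities in Theorem 1 are within $O(\log T)$ of optimal. For $\sigma=0$, parts (c) and (d) match the upper bound of [4] up to logarithms. Part (e) shows that Theorem 2 is near-optimal for bounded $M$ and $\sigma=0$, although $\tilde O(\sqrt{dT})$ is attainable when every reward is seen [17].

Theorems 1 and 3 also determine the modified regret of [1], which charges a price $\lambda$ per rating. Optimizing their bounds over $Q$ gives the following.

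**Corollary 2 (Modified regret).** Fix $d$ and $\lambda>0$, and let $0\le\sigma\le1$. The best worst-case value of $R_T+\lambda Q$ over all learners and budgets is
$$\tilde\Theta\big(\sqrt T+(\sigma T)^{2/3}\big).$$
With individual ratings it is $\Omega(T^{2/3})$, even for $\sigma=0$.

## VI. Conclusion

Under feedback averaging, about $d\log T$ ratings give the same worst-case regret as observing all $T$ rewards, up to a logarithm. The assumptions matter in practice: by Corollary 2, a rating error of constant size restores the exponent $2/3$. It remains open whether the factor $M$ in Theorem 2 can be removed in polynomial time.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For each phase put $\phi=S/\sqrt{v_I}$, and write
$$Y/\sqrt{v_I}=\langle\theta,\phi\rangle+e+\varepsilon,$$
where $e$ is the approximation error and $\varepsilon$ is the noise. The earlier history and the learner's random draws determine $I$, $\phi$ and $e$. Given these, $\varepsilon$ is centred and 1-sub-Gaussian. Also $\|\phi\|^2\le|I|$ and $e^2\le|I|/T$. The intervals are disjoint, so (a) follows, and $\sum e^2\le1$.

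For (b), we use the self-normalized inequality [6, Theorem 1]. For predictable vectors $\phi$, conditionally 1-sub-Gaussian $\varepsilon$, and $V=\mathrm{Id}+\sum\phi\phi^\top$, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum\phi\varepsilon\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$
We have $V(\hat\theta-\theta)=-\theta+\sum\phi e+\sum\phi\varepsilon$. The first two terms each have $V^{-1}$-norm at most 1, the second because $\sum\phi\phi^\top\preceq V$ and $\sum e^2\le1$. Taking $\delta=1/T$ gives
$$\|\hat\theta-\theta\|_V\le2+\sqrt{(d+2)L}\le\beta-1.$$

For (c), let $\Phi=\|\theta-\hat\theta\|_V^2$, $y=\langle\theta-\hat\theta,\phi\rangle$ and $q=\|\phi\|_{V^{-1}}^2$. An update adds $\phi(e+\varepsilon)$ to $V(\hat\theta-\theta)$. By the Sherman–Morrison formula, it changes $\Phi$ by
$$\frac{-y^2-2y(e+\varepsilon)+q(e+\varepsilon)^2}{1+q}.$$
Since $-2ye\le y^2/2+2e^2$, the conditional mean of this change is at most
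$$-\frac{y^2}{2(1+q)}+2e^2+\log(1+q).$$
Initially $\Phi\le1$, always $\Phi\ge0$, and $\sum\log(1+q)\le dL$ by (a). Hence $\mathbb E\sum y^2/(1+q)\le2(3+dL)\le8dL$. ∎

**Proof of Lemma 2.** Let $N$ count the triggered phases. Let $G$ count those among them that increase $\log\det V$ by at least $\alpha$, so that $G\le dL/\alpha$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp(pN/2-G)$ is a supermartingale over phases.

If the phases run out, every untriggered phase had $n$ sessions, so there were at most $K/4$ of them. Thus $N\ge3K/4$. By Markov's inequality, this has probability at most $\exp(dL/\alpha-3pK/8)\le e^{-L}$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: The challenger is likely to keep gaining.** Condition on the history before a phase. Because the candidate sets are oblivious, the weights throughout the phase, the labelled segments and the end of the phase are now deterministic. They do not depend on $U$ or on the coin.

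Suppose the phase is triggered. One session multiplies a weight by at most $1+2\eta\le2$, so the final total weight lies in $[4Z,8Z]$.

Call a hypothesis *growing* if its final weight $w$ is positive and at least twice its weight at the start of the phase. The other hypotheses have total final weight at most $2Z$. Hence the growing ones have total final weight at least $2Z$.

For a growing hypothesis, consider the last moment at which its weight is at most $w/2$. This may be the start of the phase. Its weight then exceeds $w/4$, and it equals the total length of the segments carrying its label so far. If $U$ lies in one of these segments, the hypothesis becomes the challenger and its weight later at least doubles.

Over all growing hypotheses, these segments have total length at least $Z/2$. So with probability at least $1/16$, there is a challenger whose weight doubles after its selection.

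**Step 2: Such a challenger yields information.** On this event, sum over the sessions of the phase that follow the selection. Since $\langle\hat\theta,x_t^\vartheta-\hat x_t\rangle\le0$,
$$\frac{\log2}{\eta}\le\sum D_t(\vartheta)\le\Big\langle\vartheta-\hat\theta,\sum(x_t^\vartheta-\hat x_t)\Big\rangle\le\beta\Big\|\sum(x_t^\vartheta-\hat x_t)\Big\|_{V^{-1}}.$$
The last norm is therefore at least $3\sqrt v\log2>2\sqrt v$. So $I$ closes with its threshold reached.

By the triangle inequality, one of $\sum_Ix_t^\vartheta$ and $\sum_I\hat x_t$ has $V^{-1}$-norm at least $\sqrt v$. The interval does not depend on the coin, so that sum is measured with probability at least $1/2$. In that case $\det V$ at least doubles.

Lemma 2 now applies with $\alpha=\log2$ and $p=1/32$. This fixes $K=\Theta(dL)$, and we choose $c_1$ so that $K\le Q/2$.

**Step 3: Regret of the greedy rule.** Assume that the event of Lemma 1(b) holds and that the phases do not run out. The complement has probability at most $2/T$ and contributes at most 4 to the regret.

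Choose $\theta^\circ\in\Theta$ within distance $1/T$ of $\theta$. Then $\|\theta^\circ-\theta\|_V\le\sqrt{1+T}/T\le1$, so $\theta^\circ$ is never removed. Its final weight is at most the final total weight, which is at most $|\Theta|8^K$. Using $\log(1+x)\ge x/2$ on $[0,1]$,
$$\sum_tD_t(\theta)\le2+\sum_tD_t(\theta^\circ)\le2+\frac2\eta(2dL+K\log8)=O(K\beta\sqrt v).$$

**Step 4: Cost of the tests.** In a phase with a challenger and heads, put $W=\sum_{t\in I}(x_t^\vartheta-\hat x_t)$. The closing rule gives $\|W\|_{V^{-1}}\le2\sqrt v+2\le4\sqrt v$. Since $\langle\vartheta,W\rangle\ge0$, the loss relative to the greedy rule is
$$-\langle\theta,W\rangle\le\langle\vartheta-\theta,W\rangle\le8\beta\sqrt v.$$
All other phases are played greedily. Adding the contributions,
$$R_T=O(\sqrt T+K\beta\sqrt v)=O(\beta\nu\sqrt{KT})=O(dL\nu\sqrt T).$$
Inequality (1) finishes the proof. ∎

## Appendix C: Proof of Theorem 2

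If $\sqrt v<6\beta$, then $T\le Kv/4=O(d^2L^3)$, and the trivial bound $O(T)$ suffices. So assume $\sqrt v\ge6\beta$. Then every $\tau_\kappa\ge3$.

In Steps 1–3, condition on the whole sequence $(a_t)$ and on the history before a phase. The chunks and the end of the phase are then deterministic. Put $u=V^{1/2}(\theta-\hat\theta)$.

Pad each scale with empty chunks so that it has exactly $\kappa^2$ of them. One session changes $\|b_I\|$ by at most 1 and $\|C_I\|_F$ by at most 2. Hence the chunks of scale $\kappa$ satisfy
$$s_I\le2\tau_\kappa,\qquad\operatorname{tr}C_I\le2\sqrt d\,\tau_\kappa,\qquad\sum_Iv_I\le2v.\tag{2}$$

**Step 1: Measuring one chunk.** Fix a chunk, and drop the subscripts on $b,C,s,\tau$. If this chunk is measured, then almost surely
$$X:=V^{-1/2}S=b+\frac12\sum_{t\in I'}\operatorname{sign}\langle g,z_t\rangle\,z_t.$$
For nonzero $z,z'$ whose angle has cosine $c$, the standard Gaussian identities are
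$$\mathbb E[g\operatorname{sign}\langle g,z\rangle]=\sqrt{\tfrac2\pi}\,\frac z{\|z\|},\qquad\mathbb E[\operatorname{sign}\langle g,z\rangle\operatorname{sign}\langle g,z'\rangle]=\tfrac2\pi\arcsin c.$$
Together with $\frac2\pi c\arcsin c\le c^2$, they give
$$\mathbb EX=b,\qquad\mathbb E[Xg^\top]=\frac C{\sqrt{2\pi}},\qquad\mathbb E\|X\|^2\le\|b\|^2+\tfrac14\|C\|_F^2\le s^2.\tag{3}$$

We draw two consequences. First, let $\Lambda=b+Cg$. By (3),
$$\mathbb E\langle X,\Lambda\rangle=\|b\|^2+\|C\|_F^2/\sqrt{2\pi}\ge s^2/6.$$
Also $\mathbb E\|\Lambda\|\le s$ and $(\mathbb E\|\Lambda\|^4)^{1/4}\le2s$. Splitting at $\|X\|=s/12$ and using Hölder's inequality,
$$s^2/6\le s^2/12+2s^2\,\Pr(\|X\|\ge s/12)^{1/4}.$$
So a complete chunk satisfies
$$\Pr(\|X\|\ge\tau/12)\ge24^{-4}.\tag{4}$$

Second, define
$$P_I=\mathbb E\,\frac{\langle u,X\rangle^2}{v_I+\|X\|^2}.$$
If $Cu\ne0$, let $\gamma=\langle g,Cu\rangle/\|Cu\|$, a standard Gaussian. By (3) and Cauchy–Schwarz,
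$$\frac{\|Cu\|^2}{2\pi}=\big(\mathbb E[\langle u,X\rangle\gamma]\big)^2\le P_I\,\mathbb E[(v_I+\|X\|^2)\gamma^2].$$
We have $\|X\|\le T$ and $\mathbb E[\gamma^2\mathbf 1\{\gamma^2>8L\}]\le\sqrt6\,e^{-2L}\le3/T^2$. So the last expectation is at most $v_I+32L\tau^2+3\le34Lv_I$. Therefore every chunk satisfies
$$\|C_Iu\|^2\le68\pi Lv_IP_I.\tag{5}$$

**Step 2: Number of phases.** Suppose scale $\kappa$ fires the trigger. Its $\kappa^2$ chunks are complete, and $\sum_I\nu^2|I|\le v=\kappa^2\tau_\kappa^2$. So at least half of them have $v_I\le3\tau_\kappa^2$.

By (4), $\det V$ grows by a factor of at least $1+1/432$ with probability at least $24^{-4}/(2J)$. Lemma 2, applied conditionally on $(a_t)$, fixes $K=O(JdL)=O(dL^2)$. Choose $c_2$ so that $K\le Q/2$.

**Step 3: Regret within a phase.** Call the phase *good* if $\|u\|\le\beta$, and suppose it is good. The advantage of the sampled candidate over the greedy one is $\delta_t=\langle u,z_t\rangle-\Delta_t$. Define
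$$\Gamma_\kappa=\frac1{2\kappa}\sum_{t\ \kappa\text{-close}}\Big(\frac{\langle u,z_t\rangle^2}{\|z_t\|}+\|z_t\|\Big)=\frac1{2\kappa}\sum_I\big(u^\top C_Iu+\operatorname{tr}C_I\big),$$
and let $\Gamma=\sum_\kappa\Gamma_\kappa$.

If $\delta_t>0$, then $\Delta_t<\beta\|z_t\|$, so there is a smallest scale $\kappa$ at which $t$ is close. There are two cases.

- If $\kappa=1$, then $\delta_t\le|\langle u,z_t\rangle|\le\frac12\big(\langle u,z_t\rangle^2/\|z_t\|+\|z_t\|\big)$.
- If $\kappa>1$, then $\Delta_t>\kappa\|z_t\|/2$, and so $\delta_t\le\langle u,z_t\rangle^2/(4\Delta_t)\le\langle u,z_t\rangle^2/(2\kappa\|z_t\|)$.

Summing over the phase gives
$$\sum_t\max\{\delta_t,0\}\le\Gamma.\tag{6}$$

Measuring a chunk $I$ of scale $\kappa$ loses, relative to the greedy rule, at most
$$\sum_{t\in I'}\big(\Delta_t+|\langle u,z_t\rangle|\big)\le\kappa\operatorname{tr}C_I+\tfrac12\big(u^\top C_Iu+\operatorname{tr}C_I\big).$$
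By (2), the mean of this loss over the choice of scale and chunk is at most $2\sqrt{dv}+\Gamma$.

To bound $\Gamma$, use $u^\top C_Iu\le\beta\|C_Iu\|$, then (2), (5) and Cauchy–Schwarz:
$$\Gamma_\kappa\le\sqrt{dv}+11\beta\Big(Lv\,\kappa^{-2}\sum_IP_I\Big)^{1/2}.$$
Put $\bar P=J^{-1}\sum_\kappa\kappa^{-2}\sum_IP_I$. Summing over the scales,
$$\Gamma\le J\sqrt{dv}+11J\beta\sqrt{Lv\bar P}.\tag{7}$$
The quantity $\bar P$ is exactly the conditional mean of this phase's term in Lemma 1(c).

**Step 4: Summation.** Now remove the conditioning. Sessions outside good phases contribute at most 4, by Lemmas 1(b) and 2.

The draw $a_t$ is independent of the predictor used in session $t$, and of whether that session lies in a good phase. Averaging over $a_t$ alone gives
$$D_t(\theta)\le M\,\mathbb E_{a_t}\max\{\delta_t,0\}.$$
Combine this with (6), the cost of measuring, and (7). Cauchy–Schwarz over the at most $K$ phases and Lemma 1(c) then give
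$$R_T=O(\sqrt T)+O(M)\Big(KJ\sqrt{dv}+J\beta\sqrt{Lv}\,\sqrt{KdL}\Big).$$
Since $Kv\le5\nu^2T$, $K=O(dL^2)$ and $J=O(L)$, this is $O(MdL^{5/2}\nu\sqrt T)$. Apply (1).

Finally, each session requires one greedy maximization and $J$ updates of a pair $(b_I,C_I)$. This gives the stated running time. ∎

## Appendix D: Proof of Theorem 3

Draw $\theta\sim N(0,\rho^2\mathrm{Id})$, where $\rho\sqrt d\le1/20$. A rating with window length $k$ and feature sum $S$, multiplied by $k$, equals $\langle\theta,S\rangle$ plus Gaussian noise of variance $k+\sigma^2k^2$. The windows are disjoint. In every construction below, the candidate sets depend only on earlier selections.

Given the learner's randomness and the complete observed history, the posterior is therefore Gaussian. Call its mean $\mu$. Its covariance is
$$\Sigma=(\rho^{-2}\mathrm{Id}+F)^{-1},\qquad F=\sum_{\text{ratings}}\frac{SS^\top}{k+\sigma^2k^2}.$$
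Suppose $\operatorname{tr}F\le H$ always. The matrix $F$ has at most $Q$ nonzero eigenvalues $\omega_i$, so
$$\mathbb E\|\mu\|^2=\rho^2d-\mathbb E\operatorname{tr}\Sigma=\mathbb E\sum_i\frac{\rho^4\omega_i}{1+\rho^2\omega_i}\le\min\{\rho^4H,\ \rho^2Q\}.\tag{8}$$
Except in (b), take $\rho=\frac1{20}\min\{d^{-1/2},\sqrt{d/H}\}$. Then $\mathbb E\|\mu\|\le0.05\rho\sqrt d$.

We use three further facts.

- The learner's mean reward is $\mathbb E\langle\theta,x_t\rangle=\mathbb E\langle\mu,x_t\rangle\le\mathbb E\|\mu\|$.
- We have $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d\ge0.79\rho\sqrt d$.
- The event $\|\theta\|>1$ contributes at most $2\mathbb E\|\theta\|^2\le0.1\rho\sqrt d$ to the expected regret of a session.

Subtracting this last contribution turns a bound under the prior into a bound for some $\|\theta\|\le1$.

**Parts (a) and (c).** Let every $\mathcal A_t$ be the unit ball, so that the optimal reward is $\|\theta\|$. The regret is at least
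$$(0.79-0.05-0.1)\,T\rho\sqrt d=\Omega(\min\{T,dT/\sqrt H\}).$$
Since $\|S\|\le k$, we may take $H=\min\{T,Q/\sigma^2\}$, which gives (a). For individual ratings we may take $H=Q$, which gives (c).

**Part (b).** Use the same sets with $\rho=1/(20\sqrt d)$. By (8), $\mathbb E\|\mu\|\le0.5\rho\sqrt d$. The regret is at least $0.19\,T\rho\sqrt d=\Omega(T)$.

**Part (d).** Let $r=\lceil\log_2T\rceil$. For each $j=1,\dots,r$, form the sum of the selections made before session $t$ in the dyadic interval of length $2^j$ that contains $t$. Let $\Pi_t$ be the projection onto the span of these $r$ sums. Offer
$$\mathcal A_t=\{x:\|x\|\le1,\ \Pi_tx=0\}.$$
By Pythagoras, the sum over any dyadic interval has squared norm at most its length. A window of length $k$ is a disjoint union of dyadic intervals, at most two of each length. Thus $\|S\|\le2\sqrt k/(1-2^{-1/2})\le7\sqrt k$, and we may take $H=49Q$.

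The optimal reward is at least $\|\theta\|-\|\Pi_t\theta\|$. The history determines $\Pi_t$, and $\Sigma\preceq\rho^2\mathrm{Id}$, so
$$\mathbb E\|\Pi_t\theta\|\le\mathbb E\|\mu\|+\rho\sqrt r\le0.55\rho\sqrt d.$$
The regret is at least $(0.79-0.55-0.05-0.1)\,T\rho\sqrt d$, which proves (d).

**Part (e).** Offer the two vectors $\pm e_i$, where $e_i$ cycles through the standard basis. Then $\|S\|^2\le k\lceil k/d\rceil\le k(1+k/d)$. Hence $\operatorname{tr}F\le Q+T/d$, and we may take $H=2T/d$. Since $T\ge d^3$, this gives $\rho=d/(20\sqrt{2T})$.

The optimal total reward has mean at least $0.79T\rho$. The learner's total reward has mean at most $\lceil T/d\rceil\,\mathbb E\|\mu\|_1\le0.1T\rho$.

Here the total regret is always at most $4T\|\theta\|/\sqrt d$. So the event $\|\theta\|>1$ contributes at most $4T\rho^2\sqrt d\le0.2T\rho$. What remains is at least $0.49T\rho=\Omega(d\sqrt T)$. ∎
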